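# Sums and differences of squares of skew-symmetric matrices, with application to counting accelerometers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which real symmetric $n\times n$ matrices arise by adding and subtracting prescribed numbers of squares of real skew-symmetric matrices. The answer is an explicit list of eigenvalue inequalities, for every size and every number of terms. Apart from semidefiniteness, sums of $m\ge3$ squares are described by $\lceil n/(m+1)\rceil$ inequalities, whereas sums of two squares require exponentially many. Differences of two squares require at most six. We also construct a best Frobenius approximant of any square matrix by a sum of $m$ squares. As an application, we show that for $n\ge 3$ the least number of single-axis accelerometers that determine the instantaneous acceleration field of a rigid body in $\mathbb R^n$ is $n^2+n-1$.

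## 1. Introduction

The square of a real skew-symmetric matrix can be recognized from its spectrum. A symmetric matrix is such a square exactly when it is negative semidefinite and its nonzero eigenvalues have even multiplicity [1, 2]. Wan, Grossman-Ponemon and Kesari [1] used this fact to find a nearest such square to a given matrix, and thereby to estimate angular velocity from noisy acceleration data.

The pairing of eigenvalues is lost as soon as two squares are added or subtracted. We ask what takes its place. Let $\mathcal K_n$ be the space of real skew-symmetric $n\times n$ matrices. Since $K^2=-K^{\mathsf T}K$ for $K\in\mathcal K_n$, the problem is to describe the sets

$$
\Sigma_n^{p,q}=\Big\{\sum_{i=1}^pK_i^{\mathsf T}K_i-\sum_{j=1}^qL_j^{\mathsf T}L_j\;:\;K_i,L_j\in\mathcal K_n\Big\}. \tag{$\mathbb Q$}
$$

Our main result solves Problem $\mathbb Q$ for all $p$, $q$ and $n$ (Theorems 2, 6 and 7). With it we extend the approximation theorem of [1] from one square to any number of squares (Theorem 5).

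Several earlier works are close to this one. The algebraic variety of single squares is studied in [3], and varieties of products of skew-symmetric matrices in [3, 4]. The solution of Horn's problem by Klyachko and by Knutson and Tao (see [5]) implies that the ordered spectra in $\Sigma_n^{p,q}$ form a polyhedral cone. It presents that cone only as a projection of a large, recursively defined system. The theory of moment cones [6, 7] gives inequalities subject to cohomological or determinantal tests, and so does the work of Altunbulak and Klyachko on fermionic states [8]. For quivers there is a recursion [9]. We know of no earlier closed-form solution of Problem $\mathbb Q$. The only deep result we use is the polyhedrality of the Horn cone.

The results are stated in §2 and proved in §3. An algorithm and examples appear in §4, the application in §5, and final remarks in §6. The supporting lemmas are proved in the Appendix.

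### 1.1. Motivating application

In the frame of a rigid body, the acceleration of the material point $x$ is $c+(W'+W^2)x$, where $W\in\mathcal K_n$ is the angular velocity matrix. Accelerometers therefore see $W$ through its square.

An average of $m$ samples of $W^2$ is a sum of $m$ squares. Denoising averaged data thus calls for the approximant of Theorem 5. Differences enter when sensors are removed: two states of motion can be confused when the remaining sensors are blind to a field whose linear part has symmetric part $W_1^2-W_2^2$.

## 2. Preliminaries and main results

### 2.1. Definitions and notation

**Spectra.** A vector is *ordered* if its entries are non-increasing. The space of real symmetric $n\times n$ matrices is $\mathcal S_n$, and $\lambda(S)$ is the ordered spectrum of $S\in\mathcal S_n$. Put $C_n^{p,q}=\lambda(\Sigma_n^{p,q})$. Since $\Sigma_n^{p,q}$ is invariant under orthogonal conjugation, membership depends only on the spectrum. A vector $x$, ordered or not, is *$(p,q)$-attainable* if $\operatorname{diag}(x)\in\Sigma_n^{p,q}$.

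**Vectors.** We write $t^{[r]}$ for $r$ copies of $t$, and $t_+=\max(t,0)$. Vectors are padded with zeros when lengths differ. Let $\mathbf 1_j=(1^{[j]},0,\dots,0)$ and $s_j(h)=h\cdot\mathbf 1_j$. For $x\in\mathbb R^n$,

$$
h\cdot x=\sum_{j<n}s_j(h)(x_j-x_{j+1})+s_n(h)x_n. \tag{1}
$$

Let $x^*=(-x_n,\dots,-x_1)$, so that $\lambda(-S)=\lambda(S)^*$. We abbreviate entries $\pm1$ to $\pm$.

**Traces on subspaces.** If $P_Z$ is the orthogonal projection onto $Z$, put $\operatorname{tr}_ZS=\operatorname{tr}(P_ZS)$. By Ky Fan's principle [10], this lies between the sum of the $\dim Z$ smallest eigenvalues of $S$ and the sum of the $\dim Z$ largest. We call $Z$ *isotropic* for $K$ if $KZ\subseteq Z^\perp$.

### 2.2. Sums of squares

**Definition 1 (Words).** Fix $m\ge2$. A *block* is a vector

$$
b_a=(+^{[a-1]},\,-^{[a]},\,+^{[(m-1)a+1]}),
$$

where $a$ is any positive integer if $m=2$, and $a=1$ if $m\ge3$. Its length is $(m+1)a$. An *$m$-word* $w$ is a concatenation of finitely many blocks, possibly none. Its length is $|w|$.

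For $m=2$ the blocks are $(-++)$, $(+--+++)$, $(++---++++)$, and so on. For $m\ge3$ the only block is $(-,+^{[m]})$.

**Theorem 2.** Let $m\ge2$, $S\in\mathcal S_n$ and $\lambda=\lambda(S)$. Then $-S$ is a sum of $m$ squares of skew-symmetric matrices if and only if $\lambda_n\ge0$ and $w\cdot\lambda\ge0$ for every $m$-word $w$.

For $m\ge3$, with $\lambda_i=0$ for $i>n$, the inequalities read

$$
\sum_{t=0}^{r-1}\lambda_{t(m+1)+1}\le\frac12\sum_{i=1}^{r(m+1)}\lambda_i,\qquad r=1,\dots,\Big\lceil\frac n{m+1}\Big\rceil .
$$

**Corollary 3.**

(a) For $n\ge4$, every sum of squares of matrices in $\mathcal K_n$ is a sum of $n-1$ such squares, and $n-1$ cannot be lowered.

(b) For $m=2$ and $n=3r$, none of the $2^{r-1}$ inequalities given by words of length $n$ can be omitted from Theorem 2.

### 2.3. Best approximant by a sum of squares

**Definition 4.** Fix $m\ge2$, and let $x\in\mathbb R^\ell$ be ordered. For an $m$-word $w$ and $y\ge0$, put

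$$
f_w(y)=\sum_{i\le\min(\ell,|w|)}w_i\,(x_i+yw_i)_+ .
$$

Only finitely many distinct functions occur. Each is continuous, non-decreasing and eventually nonnegative. Let $y^\star$ be the least $y\ge0$ at which all are nonnegative. Define $\Pi(x)\in\mathbb R^\ell$ recursively.

- If $y^\star=0$, then $\Pi(x)=x_+$, entrywise.
- If $y^\star>0$, choose a nonempty word $w$ with $f_w(y^\star)=0$, which exists by minimality. Then $\Pi(x)$ consists of the numbers $(x_i+y^\star w_i)_+$ for $i\le\min(\ell,|w|)$, followed by $\Pi(x_{|w|+1},\dots,x_\ell)$ if $|w|<\ell$.

For a real $n\times n$ matrix $A$, write $-(A+A^{\mathsf T})/2=Q\operatorname{diag}(x)Q^{\mathsf T}$ with $Q$ orthogonal and $x$ ordered. Set

$$
U_m^\star[A]=-Q\operatorname{diag}(\Pi(x))\,Q^{\mathsf T}.
$$

**Theorem 5.** The matrix $U_m^\star[A]$ is a sum of $m$ squares of skew-symmetric matrices. Among all such sums $U$, it minimizes $\|A-U\|_F$.

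### 2.4. Differences of squares

**Theorem 6.** Let $n\ge2$ and $k=\lfloor n/2\rfloor$. A matrix $S\in\mathcal S_n$ is a difference of two squares of skew-symmetric matrices if and only if both $\lambda=\lambda(S)$ and $\lambda=\lambda(-S)$ satisfy

$$
\lambda_1+\sum_{i=k+2}^n\lambda_i\le\frac12\sum_{i=1}^n\lambda_i \tag{2}
$$

and, when $n$ is odd, also

$$
\lambda_{n-1}+\sum_{i=1}^{k-1}\lambda_i\ge\frac12\sum_{i=1}^n\lambda_i,\qquad \lambda_n\le0. \tag{3}
$$

Since $2(XY+YX)=(X+Y)^2-(X-Y)^2$, the theorem also characterizes anticommutators of skew-symmetric matrices.

As $\Sigma_n^{q,p}=-\Sigma_n^{p,q}$, the next result covers all remaining cases with $n\geq 4$.

**Theorem 7.** Let $n\ge4$, $p\ge2$ and $q\ge1$. If $n$ is odd and $q=1$, then $\Sigma_n^{p,q}=\{S\in\mathcal S_n:\lambda_1(S)\ge0\}$. Otherwise $\Sigma_n^{p,q}=\mathcal S_n$.

Smaller sizes are elementary. For $n=2$, the matrices $K^{\mathsf T}K$ are the nonnegative multiples of $I$. For $n=3$, they are the matrices $|\omega|^2I-\omega\omega^{\mathsf T}$ with $\omega\in\mathbb R^3$. Hence $S\in\Sigma_3^{p,q}$ exactly when $\frac12(\operatorname{tr}S)I-S$ has at most $p$ positive and at most $q$ negative eigenvalues.

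## 3. Proofs

### 3.1. Supporting results

We use four lemmas, proved in the Appendix. The first shows that only inequalities with coefficients $0,\pm1$ matter. The second supplies the spectra that will force the pattern of signs.

**Lemma 8.** The set $C=C_n^{p,q}$ is a polyhedral convex cone. Suppose that it spans $\mathbb R^n$ and that $x\notin C$ is ordered. Then some $h\in\{-1,0,1\}^n$ satisfies $h\cdot x<0$ and $h\cdot\nu\ge0$ for all $\nu\in C$.

**Lemma 9.** Permuting, concatenating and positively scaling vectors preserve $(p,q)$-attainability. Moreover:

(a) The vectors $(0)$ and $(1,1)$ are $(1,0)$-attainable, $(1,1,1)$ is $(3,0)$-attainable, and $(1,0,0)$ is $(2,1)$-attainable.

(b) For $r\ge1$, the vector $\kappa_r=\mathbf 1_r+r\mathbf 1_{2r+1}\in\mathbb R^{2r+1}$ is $(2,0)$-attainable, and $\pi_r=(r,0^{[r]},(-1)^{[r]})$ is $(1,1)$-attainable.

(c) For a block $b_a$, put $c=(m-1)a+1$. Then $\tau_a=(c^{[2a-1]},1^{[c]})$ is $(m,0)$-attainable. It has the same length as $b_a$, and $b_a\cdot\tau_a=0$.

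(d) If $n$ is even and $p,q\ge1$, then $\Sigma_n^{p,q}=\Sigma_n^{p+q,0}+\mathbb RI$.

**Lemma 10.** Let $K,L\in\mathcal K_n$.

(a) If $KZ\subseteq Z'$, then $\operatorname{tr}_Z(K^{\mathsf T}K)\le\operatorname{tr}_{Z'}(K^{\mathsf T}K)$.

(b) A subspace of dimension at least $2a-1$ contains an $a$-dimensional subspace isotropic for both $K$ and $L$.

(c) If $n\ge2$, every $z\in\mathbb R^n$ lies in a subspace $Z$ of dimension $\lceil n/2\rceil$ with $KZ\subseteq Z^\perp$ and $LZ^\perp\subseteq Z$.

A *prefix* of a word is a word formed by some number of its initial blocks.

**Lemma 11.**

(a) All partial sums of an $m$-word are at least $-1$.

(b) Let $\nu$ be ordered and nonnegative. Let $w$ be an $m$-word with $w\cdot\nu\le0$, and suppose that $w^0\cdot\nu\ge0$ for every proper prefix $w^0$ of $w$. Then $w'\cdot\nu\ge0$ for every $m$-word $w'$ that does not have $w$ as a prefix.

### 3.2. Proof of Theorem 2

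Steps 1 and 2 prove necessity, and Steps 3–5 prove sufficiency.

1. Let $S=\sum_{i=1}^mK_i^{\mathsf T}K_i$, which is positive semidefinite. Let $w=(b_{a_1},\dots,b_{a_s})$. After bordering the $K_i$ with zeros we may assume $n\ge|w|$. Fix an ordered orthonormal eigenbasis of $S$, and let $V_j$ be the span of its first $j$ vectors.

   We construct subspaces $Z_t$ of dimension $a_1+\dots+a_t$, isotropic for all $K_i$, starting from $Z_0=0$. Put $d=(m+1)\dim Z_{t-1}$, the number of positions before the $t$-th block. The space
   $$
   V_{d+2a_t-1}\cap\Big(Z_{t-1}+\sum_iK_iZ_{t-1}\Big)^\perp
   $$
   has dimension at least $2a_t-1$. It contains a subspace $Y_t$ of dimension $a_t$ isotropic for all $K_i$. For $a_t=1$ any line will do, and otherwise $m=2$ and Lemma 10(b) applies. The orthogonal sum $Z_t=Z_{t-1}\oplus Y_t$ is again isotropic. Ky Fan's principle on $V_{d+2a_t-1}$ gives
   $$
   \operatorname{tr}_{Y_t}S\ge\lambda_{d+a_t}+\dots+\lambda_{d+2a_t-1}.
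   $$
   These indices are exactly the negative positions of the $t$-th block.

2. Let $Z=Z_s$ and $Z'=\sum_iK_iZ$. Then $Z'\perp Z$ and $\dim(Z\oplus Z')\le|w|$. By Lemma 10(a) and semidefiniteness,
   $$
   2\sum_{i:\,w_i=-1}\lambda_i\le2\operatorname{tr}_ZS\le\operatorname{tr}_{Z\oplus Z'}S\le\sum_{i\le|w|}\lambda_i .
   $$
   Thus $w\cdot\lambda\ge0$.

3. Conversely, let $\lambda$ satisfy the stated conditions. Pad it with zeros to length $N=4n+m$. It suffices to prove $\lambda\in C_N^{m,0}$. Indeed, if $\operatorname{diag}(\lambda)=\sum K_i^{\mathsf T}K_i$, then the last $N-n$ columns of each $K_i$ vanish, and hence so do the last $N-n$ rows.

   The cone $C_N^{m,0}$ spans $\mathbb R^N$. By Lemma 9 it contains $\mathbf 1_j$ for even $j$, as well as $\kappa_2=\mathbf 1_2+2\cdot\mathbf 1_5$ and $(\kappa_1,1,1)=\mathbf 1_1+\mathbf 1_5$. So its span contains $\mathbf 1_1$. The vectors $\kappa_r$ then give every $\mathbf 1_{2r+1}$ by induction.

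   Suppose $\lambda\notin C_N^{m,0}$, and take $h$ from Lemma 8. Write $h=(w,h')$, where $w$ is the longest $m$-word with which $h$ begins. Split $\lambda$ at the same place and call its tail $\lambda'$. Since $w\cdot\lambda\ge0$, we have $h'\cdot\lambda'<0$. Hence $|w|<n$, so $h'$ has length $N'>3n+m$. By (1), $s_j(h')<0$ for some $j\le n$.

4. The functional $h'$ is nonnegative on $C_{N'}^{m,0}$. To see this, remove the blocks of $w$ one at a time. Suppose $(b_a,g)$ is nonnegative on the cone of its length, and let $\nu$ belong to the cone of the length of $g$. For small $\varepsilon>0$, the vector $(\tau_a,\varepsilon\nu)$ is ordered and attainable. Therefore
   $$
   0\le b_a\cdot\tau_a+\varepsilon\,g\cdot\nu=\varepsilon\,g\cdot\nu .
   $$

5. Take the least $j$ with $s_j(h')<0$, so that $s_j(h')=-1$. By Step 4, $\mathbf 1_j$ is not attainable. Lemma 9(a) then shows that $j=2a-1$ is odd, and that $a=1$ if $m\ge3$.

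   If $a\ge2$, then $h'\cdot\kappa_{a-1}\ge0$ gives $s_{a-1}(h')\ge a-1$. In every case, therefore, $h'$ begins with $(+^{[a-1]},-^{[a]})$. The length of $\tau_a$ is at most $\max(3n,m+1)\le N'$, so
   $$
   0\le h'\cdot\tau_a=-c+h'_{j+1}+\dots+h'_{j+c}.
   $$
   These $c$ entries must all equal $1$. Thus $h'$ begins with $b_a$, contradicting the choice of $w$. ∎

### 3.3. Proof of Corollary 3

(a) For all $m\ge n-1\ge3$, Theorem 2 gives the same conditions, namely $\lambda_n\ge0$ and $\lambda_1\le\lambda_2+\dots+\lambda_n$. The spectrum $(n-1,1^{[n-1]})$ satisfies them, but it violates $b_1\cdot\lambda\ge0$ when $m=n-2$.

(b) Words of length $3r$ correspond to the $2^{r-1}$ compositions $r=a_1+\dots+a_s$. Given such a word $w$, take $\varepsilon>0$ so small that
$$
\nu=(\tau_{a_1},\varepsilon\tau_{a_2},\dots,\varepsilon^{s-2}\tau_{a_{s-1}},\varepsilon^{s-1}\mathbf 1_{2a_s-1})\in\mathbb R^n
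$$
is ordered. Every proper prefix of $w$ vanishes on $\nu$, while $w\cdot\nu<0$. Words that extend $w$ give the same inequality as $w$. By Lemma 11(b), $\nu$ satisfies all the others. ∎

### 3.4. Proof of Theorem 5

Let the recursion select the words $w^1,\dots,w^s$ with shifts $y_1,\dots,y_s>0$, where possibly $s=0$. Put $\sigma=(w^1,\dots,w^s)$ and $h=(y_1w^1,\dots,y_sw^s)$. Then $\mu=\Pi(x)$ has entries $\mu_i=(x_i+h_i)_+$ for $i\le n$. Set $\mu_i=0$ for $i>n$.

Call $\sum_{i\in J}\sigma_i\mu_i$ the *contribution* of a set $J$ of positions. By construction, each $w^t$ contributes zero, and each prefix of $w^t$ contributes a nonnegative amount.

1. *The shifts are non-increasing.* At stage $t$ we have $f_{w^t}(y_t)=0$ and $f_{(w^t,w)}(y_t)\ge0$ for every word $w$. So every function of stage $t+1$ is nonnegative at $y_t$, and $y_{t+1}\le y_t$.

2. *The vector $\mu$ is ordered.* If $i<i'$ and $h_i\ge h_{i'}$, then $\mu_i\ge\mu_{i'}$. Every block ends in $+$, so by Step 1 we need only consider adjacent positions $j,j+1$ that carry $(-,+)$ inside a block.

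   Let $w''$ be the part of the relevant $w^t$ running from the start of that block to the end of $w^t$. Its contribution is at most zero. Delete the positions $j,j+1$. The first block becomes $(+^{[a-1]},-^{[a-1]},+^{[(m-1)a]})$, whose sum is at least $1$. By Lemma 11(a), all partial sums of what remains of $w''$ are nonnegative.

   Each remaining negative position $i'$ can therefore be matched with its own earlier positive position $i$, and then $\mu_i\ge\mu_{i'}$. The remaining positions thus contribute at least zero. It follows that $-\mu_j+\mu_{j+1}\le0$.

3. *The vector $\mu$ lies in $C_n^{m,0}$.* We show by induction on $s$ that $w\cdot\mu\ge0$ for every word $w$. For $s=0$ this is the statement $y^\star=0$. Let $s\geq 1$. If $w$ has $w^1$ as a prefix, use $w^1\cdot\mu=0$ and the induction hypothesis. Otherwise apply Lemma 11(b) to $w^1$. Theorem 2 now gives the claim.

4. *The vector $\mu$ is the point of $C_n^{m,0}$ nearest to $x$.* With $y_{s+1}=0$,
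   $$
   h=\sum_{t=1}^s(y_t-y_{t+1})\,(w^1,\dots,w^t).
   $$
   Hence $h\cdot\nu\ge0$ for $\nu\in C_n^{m,0}$, while $h\cdot\mu=0$. On the first $n$ coordinates, $\mu-x=h+z$ with $z\ge0$ and $z\cdot\mu=0$. So $(\mu-x)\cdot(\nu-\mu)\ge0$, which gives
   $$
   \|\nu-x\|^2\ge\|\mu-x\|^2+\|\nu-\mu\|^2 .
   $$
   In particular, $\Pi(x)$ does not depend on the choices made in Definition 4.

5. We finish as in [1]. Let $B$ and $E$ be the symmetric and skew-symmetric parts of $A$. The Hoffman–Wielandt inequality [10, Corollary 6.3.8] states that $\|S-T\|_F\ge\|\lambda(S)-\lambda(T)\|$ for $S,T\in\mathcal S_n$. For any sum $U$ of $m$ squares it yields
   $$
   \|A-U\|_F^2=\|E\|_F^2+\|B-U\|_F^2\ge\|E\|_F^2+\|x-\lambda(-U)\|^2\ge\|E\|_F^2+\|x-\mu\|^2 .
   $$
   Equality holds for $U=U_m^\star[A]$. ∎

### 3.5. Proof of Theorem 6

Put $u=(-,+^{[k]},-^{[n-k-1]})$ and, for odd $n$, $v=(+^{[k-1]},-^{[k]},+,-)$. Then (2) says $u\cdot\lambda\ge0$, and the first inequality in (3) says $v\cdot\lambda\ge0$. The cone $C=C_n^{1,1}$ is invariant under $x\mapsto x^*$.

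1. *Necessity.* By this symmetry it suffices to treat $\lambda=\lambda(S)$, where $S=K^{\mathsf T}K-L^{\mathsf T}L$. For $Z$ as in Lemma 10(c), two applications of Lemma 10(a) give
   $$
   \operatorname{tr}_ZS\le\tfrac12\operatorname{tr}S\le\operatorname{tr}_{Z^\perp}S .
   $$
   Take $z$ to be an eigenvector for $\lambda_1$. Ky Fan's principle on $Z\cap z^\perp$ gives $\operatorname{tr}_ZS\ge\lambda_1+\sum_{i\ge k+2}\lambda_i$. This proves (2).

   Let $n$ be odd. A nonzero vector in $\ker K$ shows that $\lambda_n\le0$. For the other inequality we may assume, by continuity, that $K$ has rank $n-1$. Choose $z$ so that $Kz$ is a unit vector in the span of the last two eigenvectors of $S$. Since $Kz\in Z^\perp$ and $\dim Z^\perp=k$, we get $\operatorname{tr}_{Z^\perp}S\le\lambda_{n-1}+\sum_{i<k}\lambda_i$. This proves (3).

2. *Sufficiency for $n\le4$.* For $n=2$ the conditions say that $S$ is scalar. For $n=3$ they give $\lambda_2=\lambda_1+\lambda_3$ and $\lambda_1\ge0\ge\lambda_3$, so $\lambda=(\lambda_1,\lambda_1,0)+(0,\lambda_3,\lambda_3)$ is attainable. For $n=4$ they give $\lambda_1+\lambda_4=\lambda_2+\lambda_3$. By Lemma 9(d) we may shift so that $\lambda_3=0$, which reduces to the case $n=3$.

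3. *Test vectors for $n\ge5$.* For $m=2$ we have $\tau_2=(3,3,3,1,1,1)$, so Lemma 9(d) makes $(1,1,1,0,0,0)$ a $(1,1)$-attainable vector. Consequently
   $$
   \mathbf 1_j\in C\quad\text{if $j$ is even or }3\le j\le n-3. \tag{4}
   $$
   For $r\ge2$, the following vectors of length $2r$ are also $(1,1)$-attainable:
   $$
   \rho_r=(r-1,0^{[r]},(-1)^{[r-1]}),\qquad (r,1^{[r]},0^{[r-1]}),\qquad \mathbf 1_{r-1}+(r-1)\mathbf 1_{2r-1}. \tag{5}
   $$
   The first is a rearrangement of $(\pi_{r-1},0)$. The others are shifts of $\rho_r$ and $\rho_r^*$.

4. *Sufficiency for $n=2k\ge6$.* The cone $C$ contains $\mathbf 1_2,\dots,\mathbf 1_{n-2}$ and $\pm\mathbf 1_n$. It also contains
   $$
   \rho_k=(k-1)\mathbf 1_1+\mathbf 1_{k+1}-\mathbf 1_n,\qquad (1,0^{[n-2]},-1)=\mathbf 1_1+\mathbf 1_{n-1}-\mathbf 1_n .
   $$
   So it spans $\mathbb R^n$. Let $\lambda\notin C$ be ordered, and take $h$ from Lemma 8. Then $s_n(h)=0$. By (1) and (4), either $s_1(h)<0$ or $s_{n-1}(h)<0$. Replacing $(h,\lambda)$ by $(h^*,\lambda^*)$ if necessary, we have $h_1=-1$.

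   Now $h\cdot\rho_k\ge0$ forces the last $k-1$ entries of $h$ to be $-1$, and $s_n(h)=0$ gives $h=u$. Thus (2) fails for $S$ or $-S$.

5. *Sufficiency for $n=2k+1\ge5$.* For even $j$, the cone $C$ contains $\mathbf 1_j$ and $\mathbf 1_j^*=\mathbf 1_{n-j}-\mathbf 1_n$. By (5) with $r=2$, it contains $\mathbf 1_1+\mathbf 1_3$. So it spans $\mathbb R^n$.

   Let $\lambda\notin C$ be ordered with $\lambda_1\ge0\ge\lambda_n$, and take $h$ from Lemma 8. The vector $\lambda$ is a nonnegative combination of the $\mathbf 1_j$ and $\mathbf 1_j^*$ with $j<n$. After passing to $(h^*,\lambda^*)$ if necessary, $s_j(h)<0$ for some $j<n$. By (4), $j=1$ or $j=n-2$.

   (a) Suppose $h_1=-1$. Testing $h$ on $(k,1^{[k]},0^{[k]})$ and on $\pi_k$ forces $h=u$.

   (b) Suppose $s_{n-2}(h)<0$. Since $s_{n-1}(h)\ge0$, we have $s_{n-2}(h)=-1$ and $h_{n-1}=1$. The last vector in (5), with $r=k$, gives $s_{k-1}(h)\ge k-1$. So $h$ begins with $(+^{[k-1]},-^{[k]},+)$. Finally, $(1^{[n-2]},0,-1)$ lies in $C$, being assembled from $\pi_1$ and copies of $(1,1)$. It forces $h_n=-1$, so $h=v$.

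   In both cases one of the stated conditions fails. ∎

### 3.6. Proof of Theorem 7

1. Let $n$ be even. By Lemma 9(a) and (d), the cone $C_n^{2,1}$ contains every $\mathbf 1_j$ and also $-\mathbf 1_n$. By convexity it contains all ordered vectors.

2. Let $n$ be odd. By Step 1, every vector with a zero entry is $(2,1)$-attainable. The vector $\mathbf 1_5=(\kappa_2-\mathbf 1_2)/2$ is $(2,1)$-attainable too, and hence so is $\mathbf 1_n$. By convexity, $C_n^{2,1}$ contains all ordered $\lambda$ with $\lambda_1\ge0$.

   If $q=1$, a nonzero vector in $\ker L_1$ shows that $\lambda_1\ge0$ is necessary. If $q\ge2$, then $\Sigma_n^{p,q}\supseteq\Sigma_n^{2,1}\cup(-\Sigma_n^{2,1})=\mathcal S_n$. ∎

## 4. Algorithm and examples

### 4.1. Algorithm

Definition 4 gives the following procedure for $U_m^\star[A]$. Its successive removal of initial segments follows the pattern of the minimum lower sets algorithm of isotonic regression [11].

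1. Diagonalize $-(A+A^{\mathsf T})/2=Q\operatorname{diag}(x)Q^{\mathsf T}$ with $x$ ordered. Start with an empty list $\mu$.
2. Compute $y^\star$ for $x$. If it is zero, append $x_+$ to $\mu$ and go to Step 4.
3. Choose a nonempty $w$ with $f_w(y^\star)=0$. Append the numbers $(x_i+y^\star w_i)_+$ to $\mu$ and delete those positions from $x$. If entries remain, return to Step 2.
4. Return $-Q\operatorname{diag}(\mu)Q^{\mathsf T}$.

For $m=2$ the words need not be enumerated. Fix $y$, and let $\phi_{i,a}$ be the part of $f_w(y)$ due to a block $b_a$ starting at position $i$. Set $M_i=0$ for $i>n$, and
$$
M_i=\min\Big(0,\ \min_{1\le a\le n+1}(\phi_{i,a}+M_{i+3a})\Big).
$$
Then $M_1=\min_wf_w(y)$, and with cumulative sums this takes $O(n^2)$ operations. So the exponentially many inequalities of Theorem 2 can be tested in quadratic time, and $y^\star$ can be located by bisection.

### 4.2. Basic examples

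**Example 1.** Let $A=-\operatorname{diag}(9,2,2,2,2)$. The first row below comes from [1].

| $m$ | selected word, cut to length at most 5 | $y^\star$ | $\mu$ | squared error |
|---|---|---|---|---|
| $1$ | | | $(11/2,\,11/2,\,2,\,2,\,0)$ | $57/2$ |
| $2$ | $-++$ | $5/3$ | $(22/3,\,11/3,\,11/3,\,2,\,2)$ | $25/3$ |
| $3$ | $-+++-$ | $1$ | $(8,3,3,3,1)$ | $5$ |
| $\ge4$ | $-++++$ | $1/5$ | $(44,11,11,11,11)/5$ | $1/5$ |

**Example 2.** An orthogonal projection of rank three is a difference of two squares exactly when $n\ge6$. For $n=5$ it satisfies (2), as does its negative, but it violates the first inequality in (3). Bordering with zeros can thus turn a matrix into a difference of two squares. It never turns a matrix into a sum of $m$ squares.

## 5. An application in measuring angular velocity

A single-axis accelerometer at the body point $x$, with unit axis $d$, reads $d^{\mathsf T}\big(c+(W'+W^2)x\big)$. At a given instant, $c\in\mathbb R^n$ and $W,W'\in\mathcal K_n$ are arbitrary. Call an array of such sensors *determining* if its readings at one instant always determine the acceleration field, that is, $c$, $W'$ and $W^2$. For $n=3$, the square $W^2$ gives the angular velocity up to sign.

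The state has only $n^2$ parameters, while a general affine field has $n^2+n$. One might therefore hope to save about $n$ sensors. In fact exactly one can be saved.

**Theorem 12.** Let $n\ge3$.

(a) Every two-dimensional subspace of $\mathcal S_n$ contains a nonzero difference of two squares of skew-symmetric matrices.

(b) A determining array has at least $n^2+n-1$ sensors.

(c) Place $n$ sensors with orthonormal axes at each vertex of an $n$-simplex, and remove one sensor. The remaining array is determining if and only if the removed axis is not parallel to the facet opposite its vertex.

**Proof.**

1. Let $\mathcal H=\{u\}$ for even $n$ and $\mathcal H=\{u,v,-e_n\}$ for odd $n$. Put $F(S)=\min_{h\in\mathcal H}h\cdot\lambda(S)$. By Theorem 6, $S\in\Sigma_n^{1,1}$ exactly when $F(S)\ge0$ and $F(-S)\ge0$.

   We claim that $F(S)+F(-S)\ge0$ for all $S$. For $h,g\in\mathcal H$ we have $h\cdot\lambda+g\cdot\lambda^*=(h+g^*)\cdot\lambda$ and
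   $$
   s_j(h+g^*)=s_j(h)+s_{n-j}(g)-s_n(g).
   $$
   This vanishes for $j=n$. For $j<n$ and even $n$ it is nonnegative, because $s_j(u)=\min(j-2,n-j)$. For odd $n$, each member of $\mathcal H$ has total sum $-1$, and its partial sums are at least $-1$ at odd indices and at least $0$ at even indices. One of $j$ and $n-j$ is even, so the expression is again nonnegative. The claim follows from (1).

2. On the unit circle of a two-dimensional subspace, the continuous odd function $F(S)-F(-S)$ has a zero. There $F(S)=F(-S)\ge0$. This proves (a).

3. Let $\mathcal N$ be the space of affine fields $x\mapsto c+Px$ on which all sensors read zero. The array fails to be determining exactly when $\mathcal N$ contains a nonzero field with $(P+P^{\mathsf T})/2\in\Sigma_n^{1,1}$.

   With fewer than $n^2+n-1$ sensors, $\dim\mathcal N\ge2$. Either some nonzero field in $\mathcal N$ has zero symmetric part, or the symmetric parts fill a space of dimension at least two and (a) applies. This proves (b).

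4. In (c), let $d$ be the removed axis and $g$ a unit normal of the opposite facet. Then $\mathcal N$ is spanned by a field with $P=dg^{\mathsf T}$. With $t=d\cdot g$, its symmetric part has spectrum $\big(\frac{t+1}2,0^{[n-2]},\frac{t-1}2\big)$. Inequality (2) for this matrix and its negative forces $t=0$. If $t=0$, the matrix lies in $\Sigma_n^{1,1}$ by Lemma 9(b). ∎

For $n=3$ the count is eleven. In that dimension, part (a) amounts to the known fact that five quadratic measurements are needed to determine a vector in $\mathbb R^3$ up to sign [12].

Part (c) applies to the layout used for the constant and oscillatory rotation tests in [1]. Three triaxial sensors there lie in a plane normal to $e_3$, and the fourth has its axes along the coordinate directions. With exact data, the $e_3$ channel of the fourth sensor can be dispensed with, but neither of its other two channels can.

## 6. Concluding remarks

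1. Theorem 2 also holds for sums $\sum_{i=1}^m K_iK_i^\dagger$ with complex $K_i=-K_i^{\mathsf T}$. By Youla's normal form [13], each summand ranges over the positive semidefinite Hermitian matrices whose nonzero eigenvalues have even multiplicity. The real and Hermitian Horn cones agree [5, Theorem 3], so the same spectra arise. Up to normalization, these sums are the one-particle density matrices of two-fermion states of rank at most $m$. Theorem 2 therefore lists all constraints on the occupation numbers of such states, for any number of orbitals.

2. The approximant $U_m^\star[A]$ is explicit, but the proof that it is a sum of $m$ squares uses convexity. It does not provide formulas for the individual skew-symmetric matrices.

## Appendix. Proofs of preliminary results

### A.1. Proof of Lemma 8

The stationarity argument in Step 3 is the standard one for facets of moment cones; compare [7].

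1. By [5, Theorems 1 and 3], the triples $(\lambda(S),\lambda(T),\lambda(S+T))$ with $S,T\in\mathcal S_n$ form a polyhedral convex cone. The sets $C_n^{1,0}$ and $C_n^{0,1}$ are polyhedral cones by the spectral description of one square. Adding a term amounts to intersecting the Horn cone with polyhedral conditions on $\lambda(S)$ and $\lambda(T)$, and projecting to $\lambda(S+T)$. By induction, $C$ is a polyhedral convex cone.

2. Since $C$ has full dimension, some facet $\Phi$ has an inward normal $h$ with $h\cdot x<0$. This facet is not contained in a hyperplane $\nu_i=\nu_{i+1}$. Otherwise $h$ would be a positive multiple of $e_i-e_{i+1}$, which is nonnegative on $x$. So the points of $\Phi$ with distinct entries are dense in $\Phi$, and they span $h^\perp$.

3. Let $\nu$ be such a point, and write $\operatorname{diag}(\nu)=\sum_i\epsilon_iK_i^{\mathsf T}K_i$ with the prescribed signs $\epsilon_i$. The function
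   $$
   (K_i)\mapsto h\cdot\lambda\Big(\sum_i\epsilon_iK_i^{\mathsf T}K_i\Big)
   $$
   attains its minimum, zero, at this tuple. It is differentiable there, since the eigenvalues are simple, and their first variations are the diagonal entries of the perturbation.

   With $H=\operatorname{diag}(h)$, stationarity gives $\operatorname{tr}\big((HK_i+K_iH)E\big)=0$ for all $E\in\mathcal K_n$. The matrix $HK_i+K_iH$ is skew-symmetric, so it vanishes. Hence $(K_i)_{ab}=0$ unless $h_a+h_b=0$.

4. It follows that
   $$
   \sum_a\operatorname{sgn}(h_a)\,\nu_a=\sum_i\epsilon_i\sum_{a<b}\big(\operatorname{sgn}h_a+\operatorname{sgn}h_b\big)(K_i)_{ab}^2=0 .
   $$
   So $\operatorname{sgn}(h)$ annihilates $h^\perp$, and it is therefore a positive multiple of $h$. It is the required vector. ∎

### A.2. Proof of Lemma 9

The first assertion follows by permuting coordinates, taking direct sums and scaling. If the pairs $\{i,j\}$ in a family are disjoint and $c_{ij}\ge0$, then $\sum c_{ij}(e_i+e_j)$ is $(1,0)$-attainable, by a direct sum of $2\times2$ blocks.

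(a) The first two vectors are of this form. For the others, use $(e_1+e_2)+(e_1+e_3)\pm(e_2+e_3)$.

(b) Alternate edges of a path with $2r+1$ vertices form two families of disjoint pairs. The edge weights $r,1,r-1,2,\dots,1,r$ give the vertex sums $r,r+1,r,\dots,r+1,r$, a rearrangement of $\kappa_r$. The weights $r,-r,r-1,-(r-1),\dots,1,-1$ give $r,0,-1,\dots,0,-1$, a rearrangement of $\pi_r$.

(c) We have $b_a\cdot\tau_a=-c+c=0$. For $a=1$, $\tau_1=\sum_{i=2}^{m+1}(e_1+e_i)$ is attainable. Now let $m=2$ and $a\ge2$, and put
$$
z_i=(\sqrt{a-i}\,e_i,\ \sqrt i\,e_{i+1})\in\mathbb R^a\oplus\mathbb R^a,\qquad G=I_{2a}+\sum_{i=1}^{a-1}z_iz_i^{\mathsf T}.
$$
Up to scale, the $z_i$ are Clebsch–Gordan vectors. They are orthogonal and $|z_i|^2=a$, so $G$ has spectrum $((a+1)^{[a-1]},1^{[a+1]})$. Its diagonal blocks are $\operatorname{diag}(a,\dots,1)$ and $\operatorname{diag}(1,\dots,a)$.

Split $G^{1/2}=(X_1\ X_2)$ into two $2a\times a$ matrices, and set
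$$
K_j=\begin{pmatrix}0&-X_j^{\mathsf T}\\X_j&0\end{pmatrix}.
$$
Then $K_1^{\mathsf T}K_1+K_2^{\mathsf T}K_2=(a+1)I_a\oplus G$, whose spectrum is $\tau_a$.

(d) For even $n$, every eigenvalue of $T\in\Sigma_n^{1,0}$ has even multiplicity. So $T+tI\in\Sigma_n^{1,0}$ for $t\ge0$, and $tI-T\in\Sigma_n^{1,0}$ for large $t$. Writing each negative term as $-T=(tI-T)-tI$ proves one inclusion. For the other, write $q$ of the positive terms as $T=tI-(tI-T)$. Take $t$ so large that the total multiple of $I$ is nonnegative, and absorb it in a remaining positive term. ∎

### A.3. Proof of Lemma 10

Part (b) is classical; see [14] for common isotropic subspaces in general. The isotropy used in (c) is familiar from Krylov spaces of skew-Hamiltonian matrices [15].

(a) By transposition,
$$
\|KP_Z\|_F=\|P_{Z'}KP_Z\|_F=\|P_ZKP_{Z'}\|_F\le\|KP_{Z'}\|_F .
$$
Squaring gives the claim.

(b) Use induction on $a$, the case $a=1$ being trivial. We may assume that the given space $Y$ has dimension $2a-1$. A skew form on an odd-dimensional space is degenerate, so some nonzero $z\in Y$ has $Kz\perp Y$. The space $Y\cap z^\perp\cap(Lz)^\perp$ has dimension at least $2a-3$, and so contains a common isotropic subspace of dimension $a-1$. Adjoin $z$ to it.

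(c) Put $k=\lfloor n/2\rfloor$ and $d=n-k$. The triples $(K,L,z)$ for which $Z$ exists form a closed set, by compactness of the Grassmannian. It is therefore enough to treat a dense set of triples.

Take those for which $K$ has rank $2k$ and $z,LKz,\dots,(LK)^{d-1}z$ are independent. These conditions are Zariski open. They hold for $z=e_1$ and
$$
K=\sum_{2i\le n}(e_{2i}e_{2i-1}^{\mathsf T}-e_{2i-1}e_{2i}^{\mathsf T}),\qquad L=\sum_{2i<n}(e_{2i+1}e_{2i}^{\mathsf T}-e_{2i}e_{2i+1}^{\mathsf T}),
$$
so the set is dense.

Let $Z$ be the span of all $(LK)^jz$, $j\ge0$. Every matrix $K(LK)^j$ is skew-symmetric, so
$$
\big((LK)^iz\big)^{\mathsf T}K(LK)^jz=z^{\mathsf T}K(LK)^{i+j}z=0 .
$$
Thus $KZ\subseteq Z^\perp$. Also $\dim KZ\ge d-(n-2k)=k$ and $\dim Z^\perp\le k$. Hence $Z^\perp=KZ$, $\dim Z=d$, and $LZ^\perp=LKZ\subseteq Z$. ∎

### A.4. Proof of Lemma 11

(a) The block $b_a$ has total sum $(m-1)a\ge1$. Its only negative partial sum is $s_{2a-1}=-1$. So a word beginning with $b_a$ also has $s_{2a-1}=-1$ as its only negative partial sum.

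(b) At every other odd index, such a word has partial sum at least $1$. Within the word this holds by parity, and beyond its end because the total is positive. Consequently, if two words $g,g'$ begin with different blocks, then $g+g'$ has nonnegative partial sums.

If $w'$ is a proper prefix of $w$, the claim is a hypothesis. Otherwise $w=(w^0,g)$ and $w'=(w^0,g')$, where $g$ and $g'$ begin with different blocks. Applying (1) to the tail of $\nu$ gives
$$
w'\cdot\nu\ge(w+w')\cdot\nu\ge2\,w^0\cdot\nu\ge0 .
$$
∎
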